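\documentclass[aps,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title{Mean-Field Chaos in Ginibre Networks with a Prescribed Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stability of a large disordered network is usually judged by its index, the number of eigenvalues of the Jacobian outside the unit disc. We solve the mean-field dynamics of the neural network $x(t+1)=S(\sigma Jx(t))$, for odd sigmoids $S$ such as $\tanh$, when the $N\times N$ real Ginibre matrix $J$ is conditioned so that the rest state has index close to $pN$. As $N\to\infty$ at fixed times, the local fields become Gaussian, and their variances obey a nonlinear renewal equation with an explicit kernel. We prove that this limiting dynamics is chaotic if and only if $\sigma>1$ or $p>0$. Thus, for every $\sigma>1$, mean-field chaos survives the removal of all unstable eigenvalues. As $\kappa=\sigma^2-1$ decreases to $0$, the network conditioned to be stable has Lyapunov exponent $\sim\frac{\ln3}{2}\kappa/\ln^2\kappa$, far above the value $\kappa^2/6$ of the unconditioned network. The cause is the ring of eigenvalues that the conditioning creates on the unit circle. At finite $N$, the linearized stable network amplifies perturbations by $\exp((1+o(1))\sqrt{\kappa n})$ within $n$ steps when $\ln^2N\ll n\ll N/\ln N$, and its largest amplification over all times is $\exp(N^{1/2+o(1)})$.
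\end{abstract}

\maketitle

Neural circuits, ecosystems and other large systems of interacting units are often modelled with random asymmetric couplings. Since the work of May~\cite{may}, their stability has been read off the eigenvalues of a random matrix. A standard example, in neuroscience and in reservoir computing~\cite{amari,jaeger}, is the network
\begin{equation}\label{net}
x(t+1)=S(Ax(t)),\qquad A=\sigma J .
\end{equation}
Here $x(t)\in\R^N$, the gain $\sigma$ is positive, and $J$ is a real Ginibre matrix, with independent $\mathcal N(0,1/N)$ entries. The sigmoid $S$ acts entrywise. Throughout, $S$ is odd, bounded and $C^4$ with bounded derivatives, and
\[
S'(0)=1,\qquad S'>0,\qquad S''<0\ \text{ on }(0,\infty),\qquad \gamma:=-S'''(0)>0 .
\]
The Jacobian at the rest state $x=0$ is $A$. Its index $\ind(A)$ is the number of eigenvalues of modulus larger than $1$.

For a typical $J$ and large $N$, two things happen at $\sigma=1$: the index becomes positive, and the dynamics becomes chaotic~\cite{scs,molgedey,cessac}. It is natural to regard the first as the cause of the second. Allez, Touboul and Wainrib~\cite{atw} computed the probability that $\ind(A)\approx pN$, which is exponentially small in $N^2$ for atypical $p$. They found that the constraint makes a positive fraction of the eigenvalues condense on the unit circle, and they suggested that this should have strong effects on the dynamics. This Letter determines those effects. How does the network behave when its index is prescribed? Does it come to rest when it is conditioned to have no unstable eigenvalue?

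The law of the index is now known in more detail. For instance, its central fluctuations are Gaussian of order $N^{1/4}$~\cite{lacroix,byunlee}. For independent couplings the mean-field limit is rigorous~\cite{moynot}, and recent work treats the full Lyapunov spectrum~\cite{clark,wang} and local connectivity motifs~\cite{sherf}. These theories do not cover a conditioning of probability $e^{-cN^2}$, which turns out to change the limiting equations. It is also known that non-normality can destabilize a linearly stable flow~\cite{trefethen}, that it amplifies activity in linear random networks~\cite{hennequin}, and that specially built networks with spectral radius below $1$ need not come to rest~\cite{yildiz}. To our knowledge, the nonlinear dynamics under a spectral conditioning has not been solved before.

We allow the spectrum $z_1,\dots,z_N$ of $A$ to have any law, and we give $A$ its Ginibre conditional law given the spectrum, which is described in \eqref{schur} below. This includes conditioning on any spectral event, and prescribing all the eigenvalues. Let $\nu_N=N^{-1}\sum_i\delta_{z_i}$. Our assumption is the following.

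\begin{itemize}
\item[(H)] The measure $\nu_N$ converges weakly, in probability, to a deterministic rotation invariant measure $\nu$. For some constant $K$, we have $\max_i|z_i|\le K$ with probability tending to $1$.
\end{itemize}

Under (H) the dynamics depends on $\nu$ only through the positive numbers $b_0=1,b_1,b_2,\dots$ defined by
\begin{equation}\label{B}
1+\sigma^2\sum_{k\ge0}b_ku^{k+1}=B(u):=\exp\Big(\sigma^2\int\frac{u}{1-u|z|^2}\,\nu(dz)\Big).
\end{equation}

By \emph{index conditioning} we mean conditioning on $\ind(A)=k_N$, where $k_N/N\to p\in[0,1]$. Put
\[
m=\sigma^2(1-p),\qquad m_-=\min(m,1),\qquad m_+=\min(\max(m,1),\sigma^2),\qquad \kappa=m_+-m_- .
\]
Let $\nu_p$ be obtained from the uniform law on $\{|z|\le\sigma\}$ by moving the annulus $m_-\le|z|^2\le m_+$ radially onto the unit circle. This is the constrained measure of~\cite{atw}, and its ring has mass $\kappa/\sigma^2$. Lemma~\ref{spec} shows that index conditioning satisfies (H) with $\nu=\nu_p$. Then
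\begin{equation}\label{Bp}
B(u)=\frac{1-m_+u}{(1-m_-u)(1-\sigma^2u)}\,\exp\Big(\frac{\kappa u}{1-u}\Big).
\end{equation}
Without a ring, $b_k=\sigma^{2k}$. For $p=0$ and $\sigma>1$ we have $\kappa=\sigma^2-1$, and \eqref{Bp} generates the Laguerre polynomials:
\begin{equation}\label{lag}
b_k=\frac{L_{k+1}(-\kappa)}{1+\kappa},\qquad L_n(-\kappa)=\sum_{j=0}^n\binom nj\frac{\kappa^j}{j!}.
\end{equation}
These numbers grow faster than any power of $k$, although no eigenvalue is unstable.

To detect chaos we follow two solutions $x,\tilde x$ of \eqref{net} and a tangent vector $y$ along $x$. For $t\ge1$ put
\[
h(t)=Ax(t-1),\qquad \tilde h(t)=A\tilde x(t-1),\qquad \xi(t)=Ay(t-1),\qquad y_i(t)=S'(h_i(t))\,\xi_i(t).
\]
We use the normalized inner product $\langle a,a'\rangle=a\cdot a'/N$, with norm $\|\cdot\|_N$. The vectors $x(0),\tilde x(0),y(0)$ are independent of $A$, and their Gram matrix converges in probability to
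\[
V_0=\begin{pmatrix}v_0&\rho_0v_0&0\\ \rho_0v_0&v_0&0\\0&0&1\end{pmatrix},\qquad v_0>0,\quad|\rho_0|<1 .
\]
For centred jointly Gaussian $h,\tilde h$ with variance $q$ and correlation $\rho$, define
\begin{gather*}
\alpha(q)=\E S'(h),\qquad \omega(q)=\operatorname{Var}S'(h),\qquad v(q)=\E\,(S(h)-\alpha(q)h)^2,\\
v(q)f(q,\rho)=\E\,(S(h)-\alpha(q)h)(S(\tilde h)-\alpha(q)\tilde h).
\end{gather*}

\begin{theorem}[Mean-field limit]\label{mf}
Assume (H) and fix $n$. The empirical distribution over $i$ of $(h_i(t),\tilde h_i(t),\xi_i(t))_{1\le t\le n}$ converges in probability, in the quadratic Wasserstein distance, to the law of $n$ independent centred Gaussian vectors with covariances
\[
Q_t=\begin{pmatrix}q_t&\rho_tq_t&0\\ \rho_tq_t&q_t&0\\0&0&d_t\end{pmatrix}.
\]
These are determined by
\begin{equation}\label{rec}
q_t=\sum_{s=0}^{t-1}b_{t-s}P_{s,t}\,v_s,\qquad
\rho_tq_t=\sum_{s=0}^{t-1}b_{t-s}P_{s,t}\,v_sf_s,\qquad
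d_t=\sum_{s=0}^{t-1}b_{t-s}P_{s,t}\,\omega_sd_s .
\end{equation}
Here $P_{s,t}=\prod_{s<j<t}\alpha_j^2$, $f_0=\rho_0$ and $\omega_0=d_0=1$. For $s\ge1$, the numbers $\alpha_s,v_s,\omega_s,f_s$ are the values of $\alpha,v,\omega,f$ at $(q_s,\rho_s)$. The sequence $(q_t)$ is bounded.
\end{theorem}

When $b_k=\sigma^{2k}$, the first sum telescopes to the classical recursion $q_{t+1}=\sigma^2\E S(h)^2$. The ring replaces this one-step recursion by an equation with unbounded memory.

The limit of $\|y(t)\|_N^2$ is $(\alpha_t^2+\omega_t)d_t$, which is comparable to $d_t$. We therefore define the Lyapunov exponents $\lambda_-$ and $\lambda_+$ as the lower and upper limits of $(2t)^{-1}\ln d_t$. We call the mean-field dynamics \emph{chaotic} if
\[
\inf_{t\ge1}q_t>0,\qquad\lambda_->0,\qquad \rho_t\to0\ \text{ for every }\rho_0\in(-1,1).
\]
So the activity persists, tangent vectors grow exponentially, and arbitrarily close trajectories decorrelate completely. As in~\cite{scs,molgedey,cessac}, the limit $N\to\infty$ is taken before $t\to\infty$.

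\begin{theorem}[Chaos at every index]\label{chaos}
\leavevmode
\begin{itemize}
\item[(i)] Under index conditioning, if $\sigma>1$ or $p>0$, the mean-field dynamics is chaotic for every $v_0>0$. Moreover, $\liminf q_t$ has a positive lower bound independent of $v_0$. If $\sigma\le1$ and $p=0$, then $q_t\to0$.
\item[(ii)] For every $\sigma>1$ and $v_0>0$ there is $r_0<1$ with the following property. If $A$ is conditioned to have spectral radius at most $r$, where $r_0\le r\le1$, the mean-field dynamics is chaotic.
\item[(iii)] There is $\sigma_0$, depending only on $S$, with the following property. If $\sigma\ge\sigma_0$ and $\sigma^2v_0\ge2$, the mean-field dynamics is chaotic under (H) for every $\nu$ supported in the closed unit disc, including $\nu=\delta_0$.
\end{itemize}
\end{theorem}

Conditioning on stability thus leaves the threshold at $\sigma=1$. It does change the nature of the transition, and near the threshold it makes the network more chaotic.

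\begin{theorem}[Onset of chaos without unstable eigenvalues]\label{onset}
Consider index conditioning with $p=0$ and $\sigma^2=1+\kappa$. As $\kappa\downarrow0$, uniformly in $v_0>0$,
\[
\lambda_\pm=(1+o(1))\,\frac{\ln3}{2}\,\frac{\kappa}{\ln^2\kappa},
\]
and every limit point of $t^{-1}\sum_{s=1}^tq_s$ equals $(1+o(1))\,\kappa/(\gamma|\ln\kappa|)$.
\end{theorem}

Without conditioning, the corresponding values are $\kappa^2/6$ and $\kappa/\gamma$. Our last result concerns finite $N$, where the conditioned rest state really is a sink. Below, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $|\cdot|$ the Euclidean norm.

\begin{theorem}[Transient amplification]\label{finite}
Fix $\sigma>1$, put $\kappa=\sigma^2-1$, and condition on $\ind(A)=0$. If $\ln^2N\ll n\ll N/\ln N$, then
\begin{equation}\label{growth}
\frac{1}{\sqrt{\kappa n}}\,\ln\max_{k\le n}\|A^k\|\longrightarrow1\quad\text{in probability}.
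\end{equation}
Moreover, there is $C=C(\sigma,S)$ such that, with probability tending to $1$,
\[
\sup_k\|A^k\|\le\exp\big(C\sqrt N\ln^{3/2}N\big),
\]
and the rest state of \eqref{net} attracts every $x$ with $|x|\le\exp(-C\sqrt N\ln^{3/2}N)$. In particular $\sup_k\|A^k\|=\exp(N^{1/2+o(1)})$.
\end{theorem}

We now turn to the proofs. Put $\tau=\sigma^2/N$. The constants $c,C>0$ never depend on $N$ or $t$. We use two facts about the real Ginibre ensemble~\cite{lehmann,edelman}.

First, consider the event that there are $\ell$ real eigenvalues and $\ell'=(N-\ell)/2$ conjugate pairs. The real eigenvalues and those in the upper half-plane, labelled at random, have density
\begin{equation}\label{jpdf}
c_N\frac{2^{\ell'}}{\ell!\,\ell'!}\;e^{-\mathcal H/2}\prod_{\operatorname{Im}z_i>0}\chi\big(\sqrt{2/\tau}\,\operatorname{Im}z_i\big),\qquad
\mathcal H=\frac1\tau\sum_{i=1}^N|z_i|^2-\sum_{i\ne j}\ln|z_i-z_j| .
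\end{equation}
Here $\chi(a)=e^{a^2}\operatorname{erfc}(a)$ satisfies $c/(1+a)\le\chi(a)\le1$ for $a\ge0$.

Second, given the spectrum, $A$ has the law of
\begin{equation}\label{schur}
OMO^\T,\qquad M=D+T .
\end{equation}
The matrix $O$ is Haar orthogonal, $D$ is block diagonal, and $T$ has independent $\mathcal N(0,\tau)$ entries above the blocks and zeros elsewhere. A real eigenvalue gives a $1\times1$ block. A pair $z,\bar z$ gives a real $2\times2$ block unitarily equivalent to $\left(\begin{smallmatrix}z&\delta\\0&\bar z\end{smallmatrix}\right)$, where $\delta>0$ has density proportional to
\[
\delta\,\big(\delta^2+4(\operatorname{Im}z)^2\big)^{-1/2}e^{-\delta^2/2\tau}.
\]
The matrices $O$, $T$ and the blocks are independent. The middle factor in this density is decreasing, so $\P(\delta^2>a)\le e^{-a/2\tau}$. Hence, with probability tending to $1$,
\begin{equation}\label{delta}
\delta^2\le4\tau\ln N\quad\text{for all blocks}.
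\end{equation}

We begin with the conditioned spectrum. The large deviation principle of~\cite{baz} does not directly handle an exact value of the index, and we also need a rate of convergence. We use the standard energy method, as in~\cite{chm}.

\begin{lemma}\label{spec}
Condition on $\ind(A)=k$, and let $\nu=\nu_{k/N}$. There are $K,C$ depending only on $\sigma$ such that the following holds with probability tending to $1$, uniformly in $0\le k\le N$. We have $\max_i|z_i|\le K$, and for all bounded Lipschitz $\varphi$,
\begin{equation}\label{lin}
\Big|\int\varphi\,d(\nu_N-\nu)\Big|\le C\|\nabla\varphi\|_{L^2}\sqrt{\frac{\ln N}{N}}+\frac{\|\nabla\varphi\|_\infty}{N^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $p=k/N$ and $\eta=N^{-2}$. Define
\[
\mathcal E(\mu)=-\iint\ln|z-z'|\,d\mu\,d\mu,\qquad I(\mu)=\sigma^{-2}\!\int|z|^2d\mu+\mathcal E(\mu),\qquad
\zeta(z)=\frac{|z|^2}{\sigma^2}-2\int\ln|z-z'|\,\nu(dz').
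\]
For a probability measure $\mu$ we have $I(\mu)=I(\nu)+\int\zeta\,d(\mu-\nu)+\mathcal E(\mu-\nu)$. Write $\nu=(1-p)\nu_{\rm in}+p\,\nu_{\rm out}$, where the two laws come from the parts $|z|^2<m$ and $|z|^2>m$ of the uniform law.

As a function of $a=|z|^2$, the potential $\zeta$ has derivative $\sigma^{-2}-\nu(|z'|^2<a)/a$. If $m\ge1$, this derivative vanishes on $(0,1)$ and on $(m,\sigma^2)$, is negative on $(1,m)$, and is positive afterwards. If $m<1$, it vanishes on $(0,m)$ and on $(1,\sigma^2)$, and is nonnegative elsewhere. In both cases $\nu_{\rm in}$ is carried by the minimizers of $\zeta$ over $\{|z|\le1\}$, and $\nu_{\rm out}$ by its minimizers over $\{|z|\ge1\}$. Let $\zeta_+\ge0$ be $\zeta$ minus the corresponding minimum, for $|z|\le1$ and for $|z|>1$. It grows quadratically, and when the index is $k$,
\[
\int\zeta\,d(\nu_N-\nu)=N^{-1}\sum_i\zeta_+(z_i).
\]

Let $\nu_N^\eta$ be obtained by spreading each atom of $\nu_N$ over a circle of radius $\eta$. Since the logarithm is subharmonic, $\mathcal H\ge N^2I(\nu_N^\eta)-CN\ln N$. The potential of $\nu$ is Lipschitz, uniformly in $p$. Therefore
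\begin{equation}\label{Hlow}
\mathcal H\ge N^2I(\nu)+N^2\mathcal E(\nu_N^\eta-\nu)+N\sum_i\zeta_+(z_i)-CN\ln N .
\end{equation}

Next we bound $\P(\ind(A)=k)$ from below, using a trial configuration. Draw $\lfloor(N-k)/2\rfloor$ independent points from $\nu_{\rm in}$ and $\lfloor k/2\rfloor$ from $\nu_{\rm out}$. Multiply them by independent uniform factors in $(1-\eta,1)$ and $(1,1+\eta)$ respectively, and adjoin the conjugates. Add a uniform point of $(0,1)$ if $N-k$ is odd, and one of $(1,2)$ if $k$ is odd. The configuration has index $k$, and each independent coordinate has density at most $N^C$.

For non-real points from different draws, the mean of $\ln|z-z'|$ is that of $\ln\max(|z|,|z'|)$, which the random factors change by $O(\eta)$. Only $O(N)$ pairs are not of this kind. Each has mean $O(\ln N)$, as does the term it replaces in $N^2I(\nu)$. So the mean of $\mathcal H$ is $N^2I(\nu)+O(N\ln N)$, and Jensen's inequality in \eqref{jpdf} gives
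\[
\P(\ind(A)=k)\ge c_N\exp\big(-\tfrac12N^2I(\nu)-CN\ln N\big).
\]
The integrals of $e^{-N\zeta_+/2}$ over the line and over the plane are bounded. By \eqref{Hlow}, we obtain $\mathcal E(\nu^\eta_N-\nu)\le C\ln N/N$ with conditional probability at least $1-e^{-N}$. For a compactly supported signed measure $\mu$ of mass zero, integration by parts gives $|\int\varphi\,d\mu|^2\le\|\nabla\varphi\|_{L^2}^2\,\mathcal E(\mu)/2\pi$. This proves \eqref{lin}.

Finally, fix $\ell$ and all coordinates but one, and suppose that the constraint forces the remaining coordinate $z$ outside the unit disc. Put $\Theta=\prod_j(1+|z_j|)$, the product being over the fixed eigenvalues. If $z$ is real, its weight in \eqref{jpdf} is
\[
e^{-z^2/2\tau}\prod_j|z-z_j|\le e^{-z^2/2\tau}(1+|z|)^N\Theta .
\]
By Jensen's inequality, the integral of this weight over $[2,3]$ is at least $e^{-CN}\Theta$. Hence $|z|>K$ has conditional probability at most $e^{-N}$ for large $K$. If $z$ represents a conjugate pair, the same argument applies with $\Theta^2$ and the square $[2,3]+i[2,3]$. A union bound concludes.
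\end{proof}

The next step identifies $b_k$ as the growth of the powers of $A$. It rests on a real version of the product formula of Chalker and Mehlig~\cite{chalker}. The complex analogues of $D+T$ are the matrix models for the DT-operators of Dykema and Haagerup~\cite{dh}.

\begin{lemma}\label{traces}
Under (H), there is a constant $K'$ such that $\|M\|\le K'$ with probability tending to $1$. For all $k,l\ge0$,
\[
N^{-1}\tr\big[(M^k)^\T M^l\big]\longrightarrow b_k\delta_{kl}\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
The norm of $D$ is bounded by (H) and \eqref{delta}. The matrix $T$ is a conditional expectation of a full Gaussian matrix, so $\E\|T\|\le2\sigma$. Gaussian concentration then bounds $\|T\|$ and all its moments.

Condition on $D$, with blocks $D_j$, and write $\E_T$ for the remaining expectation. Let $\beta$ be an independent $\mathcal N(0,\tau I)$ vector, and put $\psi(w)=(w-M)^{-1}\beta$. Its blocks satisfy
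\begin{equation}\label{back}
\psi_j(w)=(w-D_j)^{-1}\Big(\beta_j+\sum_{i>j}T_{ji}\psi_i(w)\Big).
\end{equation}
The variables $\beta_j$ and $T_{ji}$ are independent of the $\psi_i$ with $i>j$. Averaging over them multiplies $1+\sum_{i>j}\psi_i(w)^\T\psi_i(w')$ by a deterministic factor when the term $i=j$ is added. Iterating gives
\begin{equation}\label{prod}
1+\tau\,\E_T\tr\big[(w-M)^{-\T}(w'-M)^{-1}\big]=\prod_j\Big(1+\tau\tr\big[(w-D_j)^{-\T}(w'-D_j)^{-1}\big]\Big).
\end{equation}
The trace for a block is the sum of $(w-\bar z)^{-1}(w'-z)^{-1}$ over its eigenvalues. For a $2\times2$ block there is the additional term
\begin{equation}\label{extra}
\frac{\delta^2}{(w-z)(w-\bar z)(w'-z)(w'-\bar z)} .
\end{equation}
By (H) and \eqref{delta}, uniformly for $|w|,|w'|\ge K+1$, the product in \eqref{prod} converges to
\[
\exp\Big(\sigma^2\int\frac{\nu(dz)}{(w-\bar z)(w'-z)}\Big)=B\Big(\frac1{ww'}\Big).
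\]
The last equality uses rotation invariance. Since the resolvents are polynomials in the entries of $T$, we may compare Laurent coefficients. This gives the claimed limits for the conditional means. By the Gaussian Poincar\'e inequality, the conditional variances are $O(N^{-2})$.
\end{proof}

To pass to the nonlinear dynamics we reveal $O$ one vector at a time. This device goes back to Bolthausen~\cite{bolthausen}, and was adapted to Haar matrices in the study of message passing~\cite{rangan,fan,lu}. The splitting of $S$ into a linear part and an orthogonal remainder also comes from that literature~\cite{maping}. Write $a\simeq a'$ when $\|a-a'\|_N\to0$ in probability.

\begin{lemma}\label{chains}
Assume (H) and fix $r,n$. Let $g_{j,k}$, for $1\le j\le r$ and $1\le k\le n$, be independent standard Gaussian vectors, independent of $M$ and of the initial data. Let $u_j$ be a measurable function of the initial data and of the $g_{i,k}$ with $i<j$. Suppose that the Gram matrix of all the $u_j$ and $g_{j,k}$ tends to the identity in probability. Then one can construct a Haar matrix $O$, independent of $M$ and of the initial data, such that $A=OMO^\T$ satisfies
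\[
A^ku_j\simeq\sqrt{b_k}\,g_{j,k}\qquad\text{for all }j,k .
\]
\end{lemma}

\begin{proof}
Take further independent standard Gaussian vectors $g'_j$, and form two lists:
\begin{align*}
&u_1,\ g_{1,1},\dots,g_{1,n},\quad u_2,\ g_{2,1},\dots,g_{2,n},\quad\dots\\
&g'_1,\ b_1^{-1/2}Mg'_1,\dots,b_n^{-1/2}M^ng'_1,\quad g'_2,\ b_1^{-1/2}Mg'_2,\dots,b_n^{-1/2}M^ng'_2,\quad\dots
\end{align*}
The second list is also asymptotically orthonormal, by Lemma~\ref{traces} and Chebyshev's inequality. Gram--Schmidt turns the lists into Euclidean orthonormal families $(e_i)$ and $(e_i')$. If a vector lies in the span of its predecessors, which has probability tending to $0$, use any measurable choice of a unit vector orthogonal to them. The vectors $\sqrt Ne_i$ and $\sqrt Ne_i'$ are $\simeq$ the original ones.

Given everything else, let $O$ be uniform on $\{O:\ Oe_i'=e_i\text{ for all }i\}$. Let $\mathcal F_i$ be generated by $M$, the initial data and the first $i$ members of both lists. At position $i$, one list contains an $\mathcal F_{i-1}$-measurable vector and the other contains a fresh Gaussian vector. So, given $\mathcal F_{i-1}$, one of $e_i,e_i'$ is fixed and the other is uniform on the unit sphere orthogonal to its predecessors. By downward induction on $i$, the law of $O$ given $\mathcal F_i$ is uniform on $\{O:\ Oe'_l=e_l\text{ for }l\le i\}$. For $i=0$, this says that $O$ is Haar and independent of $\mathcal F_0$.

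Finally, $O^\T u_j\simeq g_j'$ and $\|M\|\le K'$. Hence $A^ku_j\simeq OM^kg_j'\simeq\sqrt{b_k}\,g_{j,k}$.
\end{proof}

We record some properties of the sigmoid. Expand $S(h)$ in orthonormal Hermite polynomials of $h/\sqrt q$, with coefficients $c_j$. Only odd $j$ occur, and $c_1=\alpha\sqrt q$. Moreover,
\[
v=\sum_{j\ge3}c_j^2,\qquad q\,\omega=\sum_{j\ge3}jc_j^2,\qquad vf=\sum_{j\ge3}c_j^2\rho^j .
\]
Consequently
\begin{equation}\label{herm}
q\,\omega(q)\ge3v(q)>0,\qquad|f(q,\rho)|\le|\rho|^3 .
\end{equation}
The function $\alpha$ decreases strictly from $\alpha(0)=1$. The function $q\alpha(q)^2=c_1^2$ increases strictly. The function $v$ is continuous and has a positive limit at infinity. Taylor expansion gives, as $q\to0$,
\begin{equation}\label{small}
1-\alpha(q)^2\sim\gamma q,\qquad v(q)\sim\gamma^2q^3/6,\qquad\omega(q)\sim\gamma^2q^2/2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{mf}]
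Let $X(t)$ be the $N\times3$ matrix $(x(t),\tilde x(t),y(t))$, and put $H(t)=AX(t-1)$. Then $X(t)=\Phi(H(t))$, where the odd map
\[
\Phi(h,\tilde h,\xi)=(S(h),S(\tilde h),S'(h)\xi)
\]
acts on rows. Define $Q_t$ by \eqref{rec}. By \eqref{herm} and induction, $|\rho_t|\le|\rho_0|$ and $q_t,d_t>0$.

Let $G\sim\mathcal N(0,Q_t)$. Its third coordinate is independent of the first two, so $\E\nabla\Phi(G)=\alpha_tI$. The covariance of $\Phi(G)-\alpha_tG$ is the positive definite matrix
\[
V_t=\begin{pmatrix}v_t&v_tf_t&0\\v_tf_t&v_t&0\\0&0&\omega_td_t\end{pmatrix}.
\]
Thus \eqref{rec} reads $Q_t=\sum_{s<t}b_{t-s}P_{s,t}V_s$.

Take independent $N\times3$ standard Gaussian matrices $G_{s,k}$, for $0\le s<n$ and $1\le k\le n$. Set
\[
\widehat H(t)=\sum_{s<t}\sqrt{b_{t-s}P_{s,t}}\;G_{s,t-s}V_s^{1/2},\qquad U_0=X(0),\qquad U_t=\Phi(\widehat H(t))-\alpha_t\widehat H(t).
\]
The matrix $\widehat H(t)$ uses only the $G_{s,k}$ with $s+k=t$. So the $\widehat H(t)$ are independent, and each has independent $\mathcal N(0,Q_t)$ rows.

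For $t\ge1$, the rows of $U_t$ are independent and centred, with covariance $V_t$. They are independent of the other $U_s$, and of the $G_{s,k}$ with $s+k\ne t$. They are uncorrelated with $G_{s,t-s}$, by Gaussian integration by parts. By the law of large numbers, the columns of all the $U_sV_s^{-1/2}$ and $G_{s,k}$ are asymptotically orthonormal. Also, $U_t$ depends only on the $G_{s,k}$ with $s<t$. Lemma~\ref{chains} therefore gives
\[
A^kU_s\simeq\sqrt{b_k}\,G_{s,k}V_s^{1/2}.
\]

We prove $H(t)\simeq\widehat H(t)$ by induction. Suppose that it holds at all times $1\le j<t$. Then $\Phi(H(j))\simeq\Phi(\widehat H(j))$. For the first two columns this is the Lipschitz property. For the third it follows from the bound, valid for every $a>0$,
\[
\|S'(h)\xi-S'(\hat h)\hat\xi\|_N\le\|\xi-\hat\xi\|_N+a\|S''\|_\infty\|h-\hat h\|_N+\|\hat\xi\,1_{|\hat\xi|>a}\|_N .
\]
Hence $X(j)\simeq U_j+\alpha_jAX(j-1)$ for $1\le j<t$. Iterating this relation and using $\|A\|\le K'$, we get
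\[
H(t)\simeq\sum_{s<t}\sqrt{P_{s,t}}\;A^{t-s}U_s\simeq\widehat H(t).
\]
The convergence follows from the law of large numbers. For $t\ge2$ we have $\|h(t)\|_N\le K'\|S\|_\infty$, so $(q_t)$ is bounded.
\end{proof}

It remains to understand the equations \eqref{rec}. The numbers
\[
\pi(t,s)=b_{t-s}P_{s,t}v_s/q_t,\qquad0\le s<t,
\]
sum to $1$. They describe the last time $s$ at which the present activity went through the nonlinear part of $S$. By \eqref{herm}, each such passage amplifies relative perturbations by a factor of at least $3$. We will use
\[
\Pi_t=\alpha_1^2\cdots\alpha_t^2,\qquad \varepsilon_t=\frac{v_t}{\alpha_t^2q_t},
\]
with $\Pi_0=1$, so that $P_{s,t}=\Pi_{t-1}/\Pi_s$.

\begin{lemma}\label{persistchaos}
Assume (H). Suppose that either $\nu$ is supported in the closed unit disc, or $c\sigma^{2k}\le b_k\le C\sigma^{2k}$ for all $k$. If $\inf_{t\ge1}q_t>0$, the mean-field dynamics is chaotic.
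\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{tail}
\pi(t,s)\le Ce^{-c(t-s)} .
\end{equation}
In the first case, $B$ is analytic in the unit disc, so $\limsup b_k^{1/k}\le1$. Also $\sup_j\alpha_j<1$ and the $v_s$ are bounded. This gives \eqref{tail}.

In the second case, put $Y_t=\sum_{s<t}\sigma^{-2s}v_s/\Pi_s$. Then $q_t$ is comparable to $\sigma^{2t}\Pi_{t-1}Y_t$, and so $\pi(t,s)\le CY_{s+1}/Y_t$. Moreover,
\[
Y_{t+1}-Y_t=\varepsilon_t\,\sigma^{-2t}q_t/\Pi_{t-1}\ge cY_t,
\]
because $q_t$ stays in a compact subset of $(0,\infty)$. This gives \eqref{tail} again.

By \eqref{tail}, the number $\bar k=\sup_t\sum_s(t-s)\pi(t,s)$ is finite. Put $\theta=(\ln3)/\bar k$ and $\Delta_t=d_t/q_t$. By \eqref{rec} and \eqref{herm},
\[
\Delta_t\ge\frac{\pi(t,0)}{v_0}+3\sum_{s=1}^{t-1}\pi(t,s)\Delta_s .
\]
Jensen's inequality gives $3\sum_s\pi(t,s)e^{-\theta(t-s)}\ge1$. By induction, $\Delta_t\ge e^{\theta t}/(3v_0)$. Hence $\lambda_-\ge\theta/2>0$.

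Similarly, $|\rho_t|\le\pi(t,0)|\rho_0|+\sum_{s\ge1}\pi(t,s)|\rho_s|^3$. By \eqref{tail}, the number $\bar\rho=\limsup|\rho_t|$ satisfies $\bar\rho\le\bar\rho^3$. Since $\bar\rho\le|\rho_0|<1$, it vanishes.
\end{proof}

Chaos is thus reduced to persistence. The idea behind persistence is that activity of size $\eta$ needs a time of order $1/\eta$ to decay. During that time, its nonlinear remainder, of size $\eta^3$, is amplified by $b_k$ with $k$ of order $1/\eta$.

\begin{lemma}\label{window}
Let $0<c_0\le1$. There are $\eta_0,c_1,C_1>0$, depending only on $S$ and $c_0$, with $\eta_0\le c_1$ and the following property. Suppose that $\eta=q_t\le\eta_0$, and put $k=\lfloor c_1/\eta\rfloor$. Suppose also that $b_{j+i}\ge c_0b_j$ for all $j\ge1$ and $0\le i\le k$. Then
\[
q_1\le4\eta/c_0\quad\text{if }t\le k,\qquad\qquad q_{t-k}^3\le C_1\eta/b_k\quad\text{if }t>k .
\]
\end{lemma}

\begin{proof}
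Let $\max(1,t-k)\le s<t$. Keeping only the terms of index less than $s$ in the formula for $q_t$ gives
\begin{equation}\label{slow}
q_t\ge c_0\,q_s\alpha_s^2\,P_{s,t}.
\end{equation}
Choose $C$ with $\alpha(q)^2\ge e^{-Cq}$ on $[0,1]$, and define $c_1$ by $e^{-4Cc_1/c_0}=1/2$. Choose $\eta_0\le\min(c_1,c_0/4)$ with $\alpha(4\eta_0/c_0)^2\ge1/2$.

We claim that $q_s\le4\eta/c_0$ and $P_{s,t}\ge1/2$ for all these $s$. Argue by downward induction. If $q_j\le4\eta/c_0$ for $s<j\le t$, then $P_{s,t}\ge e^{-4Ck\eta/c_0}\ge1/2$. By \eqref{slow}, $q_s\alpha_s^2\le2\eta/c_0$. Since $q\alpha(q)^2$ is strictly increasing, $q_s\le4\eta/c_0$. This proves the claim.

For $t\le k$, take $s=1$; the case $t=1$ is trivial. For $t>k$, keep only the term $s=t-k$ in \eqref{rec}. This gives $\eta\ge b_kv(q_{t-k})/2$, and $v(q)\ge cq^3$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{chaos}]
(i) If $\sigma\le1$ and $p=0$, then $b_k=\sigma^{2k}$. So $q_{t+1}=\sigma^2\E S(h)^2<q_t$, with $h\sim\mathcal N(0,q_t)$, and $q_t\to0$.

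In the other cases we claim that, for some $c_0\in(0,1]$,
\begin{equation}\label{bprop}
b_{j+i}\ge c_0b_j\quad\text{for all }i,j,\qquad\qquad b_k/k^2\to\infty .
\end{equation}
If $\sigma>1$ and $p>0$, then $m_+<\sigma^2$. The singularity of \eqref{Bp} nearest to $0$ is a simple pole at $\sigma^{-2}$. So $b_k\sigma^{-2k}$ has a positive limit, and \eqref{bprop} follows.

In the remaining cases, $m_+=\sigma^2$, $\kappa>0$, and $\nu_p$ is supported in the closed unit disc. The Taylor coefficients of $\exp(\kappa u/(1-u))$ are
\[
a_0=1,\qquad a_n=\sum_{j=1}^n\binom{n-1}{j-1}\frac{\kappa^j}{j!}.
\]
They grow faster than any power, and $a_{n+i}\ge\min(1,\kappa)a_n$. Since $\sigma^2b_k=\sum_{l=0}^{k+1}m_-^l\,a_{k+1-l}$, we obtain \eqref{bprop} again. In both situations Lemma~\ref{persistchaos} applies, so it suffices to bound $q_t$ from below.

By \eqref{bprop}, we can choose $\eta_1\le\min(\eta_0,c_0q_1/5)$ such that
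\[
C_1\eta/b_{\lfloor c_1/\eta\rfloor}\le\eta^3/8\qquad\text{for all }\eta\le\eta_1 .
\]
Suppose that there is a first time $t$ with $\eta=q_t\le\eta_1$. The first alternative of Lemma~\ref{window} is impossible, since $q_1>4\eta_1/c_0$. The second gives $q_{t-k}<\eta$, contradicting the choice of $t$. Hence $\inf q_t\ge\eta_1$, and the dynamics is chaotic.

Now put $q_*=\liminf q_t>0$. If $q_*<\eta_0$, apply Lemma~\ref{window} along times at which $q_t\to q_*$ and $k$ is constant. This gives
\begin{equation}\label{liminf}
b_k\le C_1/q_*^2\qquad\text{for some integer }k\ge c_1/q_*-1 .
\end{equation}
By \eqref{bprop}, this bounds $q_*$ from below independently of $v_0$.

(ii) The matrix $A/r$ has gain $\sigma/r$ and is conditioned on index $0$. So (H) holds, $\nu$ is supported in $\{|z|\le r\}$, and the kernel is
\[
b_k^{(r)}=r^{2k}\,\frac{L_{k+1}(-\kappa_r)}{1+\kappa_r},\qquad\kappa_r=\sigma^2/r^2-1 .
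\]
In particular $b^{(r)}_{j+i}\ge r^{2i}b^{(r)}_j$. Choose $\eta_1$ as above for the kernel $b^{(1)}$, with $c_0=1/2$. Put $k_1=2c_1/(\eta_1\alpha(\eta_1)^2)$. For $r$ close to $1$ we have $r^{2k_1}\ge1/2$, and $b_k^{(r)}>\frac45b_k^{(1)}$ for $k\le k_1$.

Consider the first time $t$ with $q_t\le\eta_1$, for the kernel $b^{(r)}$. We still have $q_1>4\eta_1/c_0$, so $t\ge2$. By \eqref{slow} with $s=t-1$, we have $q_t\ge\eta_1\alpha(\eta_1)^2/2$. Hence $k\le k_1$, and Lemma~\ref{window} applies. It again gives $q_{t-k}<q_t$, a contradiction. Lemma~\ref{persistchaos} concludes.

(iii) By \eqref{B}, $b_1=\sigma^2/2+\int|z|^2d\nu\ge\sigma^2/2$. Take $\sigma_0^2=2/\inf_{q\ge1}v(q)$. Then $q_1=b_1v_0\ge1$, and $q_t\ge1$ implies $q_{t+1}\ge b_1v(q_t)\ge1$. Lemma~\ref{persistchaos} concludes.
\end{proof}

Near the threshold we do not know whether $q_t$ converges. A convexity argument makes this unnecessary.

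\begin{proof}[Proof of Theorem~\ref{onset}]
Put $L=|\ln\kappa|$. All constants denoted $c,C$ in this proof depend only on $S$. From \eqref{lag} we get $b_k\le b_{k+1}\le\sigma^2b_k$.

The second inequality and \eqref{rec} give $q_{t+1}\le\sigma^2(v_t+\alpha_t^2q_t)$. The map $q\mapsto\sigma^2(v(q)+q\alpha(q)^2)=\sigma^2\E S(h)^2$ is increasing, and its ratio to $q$ decreases strictly from $\sigma^2$ to $0$. So it has a unique positive fixed point, which attracts $(0,\infty)$. By \eqref{small}, this fixed point is $\sim\kappa/\gamma$. Hence $\limsup q_t\le C\kappa$.

The first inequality allows $c_0=1$ in \eqref{liminf}. Keeping the term $j=\lfloor\sqrt{\kappa n}/e\rfloor$ in \eqref{lag}, and using $\binom nj/j!\ge(n/j^2)^j$, gives $b_k\ge c\,e^{\sqrt{\kappa k}/2}$. So \eqref{liminf} yields $\sqrt{\kappa/q_*}\le C\ln(1/q_*)$, and hence $q_*\ge c\kappa/L^2$.

Put $\varepsilon'_t=\omega_t/\alpha_t^2$. By \eqref{herm} and \eqref{small}, for all large $t$,
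\begin{equation}\label{eps}
|\ln(\varepsilon_t/\kappa^2)|\le C\ln L,\qquad 3\le\varepsilon_t'/\varepsilon_t\le3+o(1),
\end{equation}
where $o(1)$ refers to $\kappa\to0$.

For a positive sequence $\epsilon=(\epsilon_s)$, define $Z_t[\epsilon]$ by
\[
Z_t=b_t+\sum_{s=1}^{t-1}b_{t-s}\,\epsilon_sZ_s .
\]
This is a polynomial in the $\epsilon_s$ with nonnegative coefficients, of degree at most one in each. Changing finitely many $\epsilon_s$ therefore changes it by a factor bounded in $t$. Equation \eqref{rec} says that
\begin{equation}\label{Z}
q_t=v_0\,\Pi_{t-1}Z_t[\varepsilon],\qquad d_t=\Pi_{t-1}Z_t[\varepsilon'] .
\end{equation}

Consider first a constant sequence $\epsilon_s=\kappa^2e^a$, with $|a|\le2\sqrt L$. Let $u\in(0,1)$ solve $\kappa^2e^a\sum_{k\ge1}b_ku^k=1$. By the renewal theorem, $u^tZ_t$ has a positive limit. Write $u=1/(1+\kappa/X)$, so that $B(u)=(1+X/\kappa)e^X$. For $L/2\le X\le2L$,
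\[
\ln\sum_{k\ge1}b_ku^k=X+\ln X+L+o(1).
\]
Hence the solution satisfies $X=L-a+O(\ln L)$, and
\begin{equation}\label{rate}
\lim_{t\to\infty}\frac1t\ln Z_t=\ln\Big(1+\frac\kappa X\Big)=\frac\kappa L+\frac{\kappa a}{L^2}+O\Big(\frac{\kappa\ln L}{L^2}\Big).
\end{equation}

Now put $F_t(a)=t^{-1}\ln Z_t[e^a\varepsilon]$, a convex increasing function of $a$. By \eqref{eps} and monotonicity, for $|a|\le\sqrt L+2$ all limit points of $F_t(a)$ are given by the right side of \eqref{rate}. By convexity, the slopes of $F_t$ on $[0,2]$ lie between those of its chords over $[-\sqrt L,0]$ and $[2,2+\sqrt L]$. For large $t$, they are therefore equal to
\[
\frac{\kappa}{L^2}\Big(1+O\Big(\frac{\ln L}{\sqrt L}\Big)\Big).
\]
By \eqref{eps} and \eqref{Z}, the quantity $t^{-1}\ln(d_t/q_t)$ lies between $F_t(\ln3)-F_t(0)$ and $F_t(\ln3+o(1))-F_t(0)$, up to terms that vanish as $t\to\infty$. Since $\ln q_t$ is bounded, $2\lambda_\pm=(1+o(1))\,\kappa L^{-2}\ln3$.

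Finally, \eqref{Z} shows that $-t^{-1}\ln\Pi_{t-1}-F_t(0)\to0$. For large $s$ we have $-\ln\alpha_s^2=(1+o(1))\gamma q_s$. This gives the time average of $q_s$.
\end{proof}

For comparison, without conditioning $q_t$ converges to the fixed point $q\sim\kappa/\gamma$ found above. Then $e^{2\lambda}=\sigma^2(\alpha^2+\omega)=(1+\varepsilon')/(1+\varepsilon)$, and \eqref{small} gives $\lambda\sim\kappa^2/6$.

We come to finite $N$. The lower bound uses a pathwise form of \eqref{prod}, of the kind introduced by Bourgade and Dubach for eigenvector overlaps~\cite{bd}.

\begin{proof}[Proof of Theorem~\ref{finite}]
Condition on a matrix $D$ that satisfies \eqref{delta} and the conclusion of Lemma~\ref{spec} with $k=0$. Put $d_N=\sqrt{\ln N/N}$ and $W_j(w)=\tau\|(w-D_j)^{-1}\|_F^2$.

Let $|w|=1+d$, with $d_N\le d\le1$. The function $\varphi(z)=\min(|w-z|^{-2},d^{-2})$ equals $|w-z|^{-2}$ on the unit disc. It satisfies $\|\nabla\varphi\|_{L^2}\le Cd^{-2}$ and $\|\nabla\varphi\|_\infty\le2d^{-3}$. Also,
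\[
\sigma^2\int\varphi\,d\nu_0=\ln\frac{|w|^2}{|w|^2-1}+\frac{\kappa}{|w|^2-1}.
\]
So \eqref{lin} gives, uniformly in $w$,
\begin{equation}\label{sumres}
\tau\sum_i\frac1{|w-z_i|^2}=\frac\kappa{2d}+O\Big(\ln\frac2d+\frac{d_N}{d^2}\Big).
\end{equation}
If $d_N\ll d\ll1$, the terms \eqref{extra} are relatively negligible by \eqref{delta}. Uniformly on the circle $|w|=1+d$, we then have
\begin{equation}\label{W}
\sum_jW_j(w)=(1+o(1))\frac{\kappa}{2d},\qquad\max_jW_j(w)=o(1).
\end{equation}

For $r$ larger than the spectral radius, Parseval's identity and \eqref{prod} give
\begin{equation}\label{parseval}
\E_T\sum_{k\ge0}r^{-2k-2}\|M^k\|_F^2\le\tau^{-1}\sup_{|w|=r}\prod_j\big(1+W_j(w)\big).
\end{equation}
Put $X=\sqrt{\kappa n}$. For fixed $a>0$, put $r_a=1+aX/2n$. Our assumptions on $n$ give $d_N\ll r_a-1\ll1$ and $\ln N=o(X)$. By \eqref{W}, \eqref{parseval} and Markov's inequality, with probability tending to $1$,
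\begin{equation}\label{up}
\|A^k\|\le r_a^k\exp\Big(\frac X{2a}+o(X)\Big)\qquad\text{for all }k\ge0 .
\end{equation}
The choice $a=1$ proves the upper bound in \eqref{growth}.

For the lower bound, take the real point $w=r_a$ in \eqref{back}. Given the later blocks, the bracket there is centred Gaussian with covariance $\tau(1+\sum_{i>j}|\psi_i|^2)I$. Hence
\[
1+|\psi|^2=\prod_j(1+\Xi_j),\qquad\Xi_j=\tau\,|(w-D_j)^{-1}g_j|^2,
\]
with independent standard Gaussian vectors $g_j$. We have $\E\,\Xi_j=W_j$ and $\E\,\Xi_j^2\le3W_j^2$. By \eqref{W}, Chebyshev's inequality and $\ln(1+\Xi)\ge\Xi-\Xi^2/2$, we get $\ln(1+|\psi|^2)\ge X/a-o(X)$ with probability tending to $1$. Since also $|\beta|\le2\sigma$ with probability tending to $1$,
\begin{equation}\label{low}
\sum_{k\ge0}r_a^{-k}\|A^k\|\ge\|(r_a-A)^{-1}\|\ge\exp\Big(\frac X{2a}-o(X)\Big).
\end{equation}

Fix $a>1$. By \eqref{up} with parameter $1$, the terms $k>n$ in \eqref{low} sum to at most $\exp((2-a)X/2+o(X))$. By \eqref{up} with parameter $a^2$, the terms $k<n/a^4$ sum to at most $\exp((2a^{-1}-a^{-2})X/2a+o(X))$. Both are negligible, because $2-a<a^{-1}$ and $2a^{-1}-a^{-2}<1$. So some $k\in[n/a^4,n]$ satisfies
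\[
\ln\|A^k\|\ge\frac X{2a}+\frac X{2a^3}-o(X).
\]
Letting $a\downarrow1$ proves \eqref{growth}.

For the bound at all times we need a spectral gap. Multiplying a matrix by $1-N^{-3}$ increases its Gaussian density and has Jacobian $(1-N^{-3})^{N^2}$. So the conditional probability that $\max_i|z_i|\le1-N^{-3}$ is at least $(1-N^{-3})^{N^2}$, which tends to $1$. On this event, $1+W_j(w)\le N^C$ for $|w|=1$.

Apply \eqref{sumres} at $w'=(1+d_N)w$. It gives $\tau\sum_i|w'-z_i|^{-2}\le C/d_N$. In particular, at most $CNd_N$ eigenvalues lie within $d_N$ of $w$. The other eigenvalues satisfy $|w'-z_i|\le2|w-z_i|$. By \eqref{delta}, the blocks containing only such eigenvalues contribute at most $C/d_N$ to $\sum_jW_j(w)$. Thus
\[
\ln\prod_j(1+W_j(w))\le CNd_N\ln N=C\sqrt N\ln^{3/2}N .
\]
By \eqref{parseval} with $r=1$, we obtain $\Gamma:=\sum_k\|A^k\|^2\le\exp(C\sqrt N\ln^{3/2}N)$ with probability tending to $1$.

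Finally, define $|x|_*^2=\sum_{k\ge0}|A^kx|^2$, so that $|x|\le|x|_*\le\sqrt\Gamma|x|$. Then
\[
|Ax|_*\le\Big(1-\frac1{2\Gamma}\Big)|x|_*,\qquad|S(Ax)-Ax|_*\le C\sqrt\Gamma\,|x|_*^3 .
\]
So each step of \eqref{net} reduces $|x|_*$ by a factor $1-1/4\Gamma$ as long as $|x|_*\le c\,\Gamma^{-3/4}$. This proves the statement about the basin. The last assertion of the theorem follows from the upper bound and from \eqref{growth} with $n=\lfloor N/\ln^2N\rfloor$.
\end{proof}

The proof of Theorem~\ref{mf} uses the Ginibre structure only through \eqref{schur} and Lemma~\ref{traces}. It applies unchanged to any ensemble that is invariant under orthogonal conjugation and satisfies the conclusion of that lemma with positive $b_k$. The renewal equation \eqref{rec} is therefore the mean-field theory of a whole class of non-normal networks, in which the kernel $b_k$ takes the place of the gain.

Two questions remain open. Our statements about chaos concern the limit $N\to\infty$ at fixed times. At finite $N$, the conditioned rest state has a nontrivial basin by Theorem~\ref{finite}. We do not know whether typical trajectories are eventually captured by it, nor how long this would take. We also have not shown that $q_t$ converges. The feedback in \eqref{rec} acts with a long delay near the threshold, and the theorems above were proved without deciding whether it produces oscillations.

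These results confirm the expectation of~\cite{atw} that the ring of eigenvalues reshapes the dynamics, and they identify the mechanism. A normal matrix with all its eigenvalues in the unit disc would never increase the distance between two trajectories of \eqref{net}. Conditioning, however, moves the eigenvalues and leaves the triangular part $T$ untouched. This part couples the nearly neutral directions of the ring into long feedforward chains, which amplify signals faster than any power of time. The nonlinearity then feeds the output back into the chains. In the mean-field limit, this loop sustains chaos at every gain $\sigma>1$, even when the index is zero.

\end{document}
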